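\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{statement}[theorem]{Statement}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{trace}

\title{On a short sum of squares identity for a polynomial positivity question\\ of Collins, Dykema, and Torres-Ayala}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim, Miller, and Zinnel that, for $n\leq 5$, the coefficient of $t^4$ in $\tr((A+tB)^8)$ is a sum of squares in the entries of the $n\times n$ symmetric matrices $A$ and $B$. The proof consists of one trace identity, checked by hand, and two uses of the Cauchy--Schwarz inequality.
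\end{abstract}

\section{Introduction}

The following assertion was conjectured in 1975 by Bessis, Moussa, and Villani (see~\cite{BMV}) and is now a theorem of Stahl (see~\cite{Stahl}):
\begin{statement}\label{statement:bmv}
If $A$ is Hermitian and $B$ is positive semidefinite, then some positive measure on $[0,\infty)$ has Laplace transform $\tr(\exp(A-tB))$.
\end{statement}
Write $F_{m,r}$ for the coefficient of $t^r$ in $\tr((A+tB)^m)$. In~\cite{LS}, Lieb and Seiringer showed that Statement~\ref{statement:bmv} amounts to the non-negativity of every $F_{m,r}$ on pairs of positive semidefinite matrices. H\"agele (see~\cite{Haegele}) and Klep and Schweighofer (see~\cite{KS}) settled small values of $m$ with sums of Hermitian squares and commutators in non-commuting variables. Collins, Dykema, and Torres-Ayala (see~\cite{CDTA}) then proposed trading semidefiniteness for a parity condition:
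\begin{question}\label{question:CDTA}
If $m\geq r$ are both even, is $F_{m,r}\geq0$ for all Hermitian $A$ and $B$?
\end{question}
They drew attention to $(m,r)=(8,4)$ by proving that the underlying sum of words is not a sum of Hermitian squares and commutators in $A$ and $B$ (see~\cite[Proposition~3.8]{CDTA}).

In~\cite{KMZ}, Kim, Miller, and Zinnel turned to squares of polynomials in the \emph{entries} of real symmetric $n\times n$ matrices. They treated $(4,2)$ for all $n$ and $(8,4)$ for $n\leq5$, and Green and Kim (see~\cite{GK}) later treated $(6,2)$. The certificate for $(8,4)$ contains a $24\times24$ matrix found by semidefinite programming. Both the semidefiniteness of that matrix and the polynomial identity are verified by computer. The certificate is also built for diagonal $A$. This suffices for non-negativity, but diagonalization is not a polynomial substitution, so it does not by itself produce squares of polynomials in the entries of a general $A$.

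Hein\"avaara has since answered Question~\ref{question:CDTA} affirmatively in every dimension. He proved that if $r$ is even and $f^{(r)}\geq0$, then $t\mapsto\tr f(A+tB)$ has a non-negative $r$th derivative (see~\cite[Theorem~1.0.4]{H1} for $r=4$ and~\cite[Corollary~1.2]{H2} in general). The first proof uses squares that depend rationally on the eigenvalues and are sorted by their signs, and the second constructs a measure by Fourier analysis. Neither provides a polynomial sum of squares.

Here we reprove both theorems of~\cite{KMZ}, with no computer and no diagonalization. We expand squares of combinations of words as in~\cite{Haegele,KS,CDTA}, using five of the six words behind~\cite[Proposition~3.8]{CDTA}. The new step is to allow \emph{one} square to carry a negative sign. For $n\leq5$, that square is absorbed by two classical instances of the Cauchy--Schwarz inequality, and Lagrange's identity writes the slack in each of them as a sum of squares.

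\section{Background and Summary of Results}

From now on, $A=(a_{\{i,j\}})$ and $B=(b_{\{i,j\}})$ are real symmetric $n\times n$ matrices, and a \emph{sum of squares} is a sum of squares of real polynomials in their entries. Sums, products, and non-negative scalar multiples of sums of squares are again sums of squares. We write $\langle X,Y\rangle=\tr(XY^T)$ and $\|X\|^2=\langle X,X\rangle=\sum_{i,j}X_{ij}^2$.

The following are Theorems~2.1 and~2.2 of~\cite{KMZ}. They are proved in Sections~\ref{section:m4} and~\ref{section:m8}.

\begin{theorem}\label{theorem:m4}
For every $n$, the polynomial $F_{4,2}$ is a sum of squares, and so is non-negative. More precisely,
\[F_{4,2}=z_1^TQ_1z_1+\sum_{1\leq i<j\leq n}z_{2,(i,j)}^TQ_2z_{2,(i,j)}\]
for some positive semidefinite matrices $Q_1,Q_2$ and vectors of monomials $z_1,z_{2,(i,j)}$.
\end{theorem}

\begin{theorem}\label{theorem:m8}
For $n\leq5$, the polynomial $F_{8,4}$ is a sum of squares, and so is non-negative. More precisely,
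\begin{equation}\label{equation:blocks}
F_{8,4}=z_1^TQ_1z_1+z_2^TQ_2z_2+\sum_{1\leq i<j\leq n}z_{3,(i,j)}^TQ_3z_{3,(i,j)}
\end{equation}
for some positive semidefinite matrices $Q_1,Q_2,Q_3$ and vectors of monomials $z_1,z_2,z_{3,(i,j)}$.
\end{theorem}

\begin{remark}\label{remark:gram}
The matrices can be read off from the squares: if $z$ lists the monomials that occur, then $\sum_s(c_s^Tz)^2=z^TQz$, where $Q=\sum_sc_sc_s^T$ is positive semidefinite. Also, for a permutation $\sigma$, the relabeling $a_{\{u,v\}}\mapsto a_{\{\sigma u,\sigma v\}}$, $b_{\{u,v\}}\mapsto b_{\{\sigma u,\sigma v\}}$ sends the $(u,v)$-entry of any word in $A$ and $B$ to its $(\sigma u,\sigma v)$-entry. It changes $z$ and leaves $Q$ alone. Hence sums of squares that differ by a relabeling can share one matrix $Q$.
\end{remark}

\section{Proof of Theorem~\ref{theorem:m4}}\label{section:m4}

Put $H=AB+BA$ and $K=AB-BA$, and let $h=\|H\|^2$ and $k=\|K\|^2$. Then
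\begin{equation}\label{equation:hk}
h=2\tr(AABB)+2\tr(ABAB),\qquad k=2\tr(AABB)-2\tr(ABAB).
\end{equation}
Therefore
\[F_{4,2}=4\tr(AABB)+2\tr(ABAB)=\frac{3h+k}{2}=\frac32\sum_iH_{ii}^2+\sum_{i<j}\left(3H_{ij}^2+K_{ij}^2\right),\]
and Remark~\ref{remark:gram} finishes the proof. This is the certificate of~\cite{KMZ}, written in matrix notation. \qed

\section{Proof of Theorem~\ref{theorem:m8}}\label{section:m8}

We define a polynomial $G$, show that it is a sum of squares when $n\leq5$, and then check that $G=2F_{8,4}$.

\subsection{Definitions of the relevant matrices}

Keep $H$, $h$, and $k$ from Section~\ref{section:m4}, so that $H^2=ABAB+ABBA+BAAB+BABA$. Define
\begin{align}
W&=4\,AABB+4\,ABAB+2\,ABBA+2\,BAAB+BABA,\notag\\
G&=\|W\|^2-2\|H^2\|^2+3\|ABBA\|^2+\tfrac12\|ABBA-BAAB\|^2.\label{equation:G}
\end{align}
By~\eqref{equation:hk},
\begin{equation}\label{equation:traceW}
\tr(W)=8\tr(AABB)+5\tr(ABAB)=\frac{13h+3k}{4}.
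\end{equation}

\subsection{An example}

For $A=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, we have $W=\left(\begin{smallmatrix}6&0\\0&2\end{smallmatrix}\right)$ and $H^2=I$, so $G=40-4+3+1=40$. This is twice the middle coefficient of $\tr((A+tB)^8)=1+8t^2+20t^4+16t^6+2t^8$.

\subsection{Proof of positive semidefiniteness}\label{section:psd}

For $n\leq5$, the first term of~\eqref{equation:G} dominates the only negative one:
\begin{equation}\label{equation:chain}
\|W\|^2\ \geq\ \frac{\tr(W)^2}{n}\ \geq\ 2h^2\ \geq\ 2\|H^2\|^2.
\end{equation}
The outer steps are the Cauchy--Schwarz inequality, and the middle step follows from~\eqref{equation:traceW} and $169>160$. We now write each of the three differences as a sum of squares.

Recall Lagrange's identity $|x|^2|y|^2-(x\cdot y)^2=\sum_{u<v}(x_uy_v-x_vy_u)^2$. For the first step, apply it to the diagonal of $W$ and the all-ones vector. For the last step, apply it to rows $i$ and $j$ of the symmetric matrix $H$, whose dot product is $(H^2)_{ij}$, and sum over $i$ and $j$. The three differences are
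\begin{align}
\|W\|^2-\frac{\tr(W)^2}{n}&=\sum_{i<j}\left(W_{ij}^2+W_{ji}^2+\frac{(W_{ii}-W_{jj})^2}{n}\right),\label{equation:d1}\\
\frac{\tr(W)^2}{n}-2h^2&=\frac{(169-32n)h^2+78hk+9k^2}{16n},\label{equation:d2}\\
2h^2-2\|H^2\|^2&=\sum_{i<j}\ 4\sum_{u<v}(H_{iu}H_{jv}-H_{iv}H_{ju})^2.\label{equation:d3}
\end{align}
Since $h$ and $k$ are sums of squares, so is~\eqref{equation:d2} when $n\leq5$. Adding \eqref{equation:d1}--\eqref{equation:d3} to the last two terms of~\eqref{equation:G} expresses $G$ as a sum of squares.

By Remark~\ref{remark:gram}, this also puts $G/2$ in the form required in~\eqref{equation:blocks}. The last two terms of~\eqref{equation:G} give $Q_1$, and \eqref{equation:d2} gives $Q_2$. The $(i,j)$-summands of~\eqref{equation:d1} and~\eqref{equation:d3} together give $Q_3$, since they are obtained from the $(1,2)$-summands by any relabeling with $\sigma(1)=i$ and $\sigma(2)=j$.

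\subsection{Proof of relevance to $F_{8,4}$}\label{section:identity}

It remains to show that $G=2F_{8,4}$, which holds for every $n$. Write
\[[a,b,c,d]=\tr(A^aBA^bBA^cBA^dB),\]
dropping the commas when the entries are digits. The trace is invariant under cyclic shifts and transposition, so this symbol is unchanged when $(a,b,c,d)$ is rotated or reversed.

Comparing coefficients of $t^3$ in $\frac{d}{dt}\tr((A+tB)^8)=8\tr((A+tB)^7B)$ gives
\[F_{8,4}=2\sum_{a+b+c+d=4}[a,b,c,d].\]
Grouping these $35$ quadruples of non-negative integers up to rotation and reversal, we get
\begin{equation}\label{equation:F}
\tfrac12F_{8,4}=4[4000]+8[3100]+4[3010]+4[2200]+2[2020]+8[2110]+4[2101]+[1111].
\end{equation}
To expand $G$, use $\langle A^aBA^bBA^c,\,A^{a'}BA^{b'}BA^{c'}\rangle=[a+a',b,c+c',b']$. The inner products of our five words form the following symmetric table:
\[
\begin{array}{c|ccccc}
 & AABB & ABAB & ABBA & BAAB & BABA\\ \hline
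AABB & [4000] & [3100] & [3010] & [2200] & [2110]\\
ABAB & & [2101] & [2110] & [2110] & [1111]\\
ABBA & & & [2020] & [2101] & [2110]\\
BAAB & & & & [2020] & [2110]\\
BABA & & & & & [2101]
\end{array}
\]
On these words, $W$ has coefficients $(4,4,2,2,1)$ and $H^2$ has coefficients $(0,1,1,1,1)$. The four terms of~\eqref{equation:G} therefore expand as follows, where a blank means $0$:
\[
\begin{array}{r|cccccccc}
 & [4000] & [3100] & [3010] & [2200] & [2020] & [2110] & [2101] & [1111]\\ \hline
\|W\|^2 & 16 & 32 & 16 & 16 & 8 & 48 & 25 & 8\\
-2\|H^2\|^2 & & & & & -4 & -16 & -8 & -4\\
3\|ABBA\|^2 & & & & & 3 & & & \\
\tfrac12\|ABBA-BAAB\|^2 & & & & & 1 & & -1 & \\ \hline
G & 16 & 32 & 16 & 16 & 8 & 32 & 16 & 4
\end{array}
\]
The bottom row is four times~\eqref{equation:F}. Thus $G=2F_{8,4}$, and Theorem~\ref{theorem:m8} follows. \qed

\section{Concluding remarks}

The tables explain the choice of $W$. Its first four coefficients make $\|W\|^2$ agree with $2F_{8,4}$ in the first four columns. The coefficient of $BABA$ does not affect those columns, so it can be adjusted.

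One such adjustment shows that Theorem~\ref{theorem:m8} also holds for $n=6$. Let $W'=W-\frac15BABA$. The last four entries in the row of $\|W'\|^2$ are $8$, $\frac{224}{5}$, $\frac{616}{25}$, $\frac{32}{5}$, and hence
\[
2F_{8,4}=\|W'\|^2-\tfrac85\|H^2\|^2+\tfrac4{25}\|ABBA\|^2+\tfrac{38}{25}\|ABBA-BAAB\|^2+\tfrac25\|ABAB+BABA\|^2.
\]
Here $\tr(W')=(16h+4k)/5$ and $\frac16\left(\frac{16}{5}\right)^2>\frac85$. So Section~\ref{section:psd} applies with $W'$ in place of $W$ and $\frac85$ in place of $2$ in~\eqref{equation:chain}.

We do not determine the full range of $n$ for which $F_{8,4}$ is a sum of squares. Nor do we address the separate Question~4.1 of~\cite{KMZ}, which asks for certificates whose matrices have non-negative integer entries.

\end{document}
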